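# A Short Proof that Dynamics-preserving Abstractions Characterize Exact Simulation with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans in an abstract world model relies on its simulated trajectories being distributed like real ones. Rodriguez-Sanchez and Konidaris (2024) build such a model from a set of options and a state abstraction, and their main theorem states that it is exact if and only if the abstraction is dynamics-preserving. We give a short proof. For every abstraction, the grounded simulation is itself a Markov chain on the ground states, with a kernel that can be read off from the construction. Both directions of the theorem then follow from one subtraction. The argument covers continuous spaces and initiation sets, and it needs no densities. We also derive the accompanying value loss bound from a single Bellman step.

## 1 Introduction

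Model-based reinforcement learning lets an agent evaluate decisions before acting on them. When observations are rich and horizons are long, the model has to be abstract in two ways: it should advance by whole skills, or options (Sutton et al., 1999), and it should keep only the state information that those skills require. Konidaris et al. (2018) connect such models to the environment by grounding each abstract state in a distribution over ground states.

Rodriguez-Sanchez and Konidaris (2024), henceforth RK, extend this approach to continuous abstract states. Their main result (RK, Theorem 3.6) identifies the abstractions for which grounded simulation reproduces the true distribution of trajectories. Their proof attributes sufficiency to the construction. For necessity, it expands the trajectory distribution into products of integrals over latent variables, passes to single-time marginals, and runs an induction that looks two steps back.

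We observe that the latent variables can be removed at the outset. Every grounding is concentrated on one level set of the abstraction, so the simulated ground trajectory determines the abstract trajectory that produced it. What remains is a comparison of two Markov chains with the same initial distribution. In this paper we (1) prove both directions of the characterization from one identity; (2) prove RK's value loss bound (their Theorem 4.1) with the same constants; and (3) give small examples that explain the conventions we make explicit in the two statements.

## 2 Background and Notation

**Kernels** All spaces are standard Borel, for example Borel subsets of $\mathbb R^d$, and all maps are measurable. A *kernel* is a measurable family of measures of mass at most one. We write $\delta_x$ for a point mass and $s_{0:t}$ for $(s_0,\dots,s_t)$. The norm $\|\cdot\|_1$ is the total variation norm, which is the $L^1$ norm when densities exist.

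**Conditional Distributions** A kernel $\Lambda(dx,dy\mid w)$ with first marginal $\Lambda_1$ can be written as $\Lambda_1(dx\mid w)\,C(dy\mid w,x)$ for some probability kernel $C$ (Bertsekas and Shreve, 1978, Proposition 7.27, applied after normalizing $\Lambda$). We use this fact only to define the conditional distributions below.

**Options** An option $o\in\mathcal O$ has an initiation indicator $I_o$, a policy and a termination rule. Let $T(A\mid s,o)$ be the probability that $o$ can start at $s$ and terminates in $A\subseteq\mathcal S$. An option that cannot start produces no next state, so

$$T(\mathcal S\mid s,o)=\Pr(I_o=1\mid s). \tag{1}$$

## 3 Exact Abstract MDPs

### 3.1 Ground and Abstract Trajectories

The definitions in this section are those of RK, written with measures in place of densities.

**Definition 3.1 (Grounded Abstract Model).** A grounded abstract model $(M,\bar M,G)$ consists of a ground Markov decision process (MDP) $M=(\mathcal S,\mathcal O,T,R,\gamma,\tau,p_0)$, an abstract MDP $\bar M=(\bar{\mathcal S},\mathcal O,\bar T,\bar R,\gamma,\bar\tau,\bar p_0)$, and a probability measure $G_{\bar s}$ on $\mathcal S$ for each $\bar s\in\bar{\mathcal S}$. Each tuple lists the states, options, transition kernel, reward, discount $\gamma\in[0,1)$, expected option duration and initial distribution.

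**Definition 3.2 (Future State Distributions).** Fix options $o_0,o_1,\dots$. The distribution of the ground trajectory is given by

$$B_0=p_0,\qquad B_{t+1}(ds_{0:t+1})=B_t(ds_{0:t})\,T(ds_{t+1}\mid s_t,o_t). \tag{2}$$

Simulating in $\bar M$ and grounding each abstract state gives the joint distributions

$$P_0=\bar p_0(d\bar s_0)\,G_{\bar s_0}(ds_0),\qquad P_{t+1}=P_t\;\bar T(d\bar s_{t+1}\mid\bar s_t,o_t)\,G_{\bar s_{t+1}}(ds_{t+1}). \tag{3}$$

Let $\bar B_t$ be the marginal of $P_t$ on $s_{0:t}$. The model is *exact* if $B_t=\bar B_t$ for every $t$ and every option sequence.

We say that a property holds *at reachable states* if, for every $t$ and every option sequence, it holds at $s_t$ for $B_t$-almost every trajectory. When $\mathcal S$ is countable, this means at every state that can be reached with positive probability.

### 3.2 Dynamics Preservation and Exact Simulation

**Definition 3.3 (Dynamics-Preserving Abstraction).** Let $\phi:\mathcal S\to\mathcal Z$. A *predictor* is a kernel $K(ds'\mid z,o)$ from $\mathcal Z\times\mathcal O$ to $\mathcal S$. The map $\phi$ is dynamics-preserving, with predictor $K$, if for every option $o$,

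$$T(\cdot\mid s,o)=K(\cdot\mid\phi(s),o)\quad\text{at reachable states } s. \tag{4}$$

RK write $T(s'\mid z,o)$ for the predictor. Equation (4) contains both of their conditions. By (1), equality of the total masses says that $\phi(s)$ predicts whether $o$ can start. Where the mass is positive, equality after normalization says that $\phi(s)$ predicts where $o$ ends.

RK's construction makes sense for any pair $(\phi,K)$, whether or not (4) holds.

**Definition 3.4 (The Model Built from $\phi$ and $K$).** Let $p_0^\phi$ and $K^\phi(\cdot\mid z,o)$ be the images of $p_0$ and $K(\cdot\mid z,o)$ under $\phi$. Abstract states are triples. The initial one is $(\bot,\bot,z')$ with $z'\sim p_0^\phi$. From a triple whose last entry is $z$, option $o$ leads to $(z,o,z')$ with $z'\sim K^\phi(\cdot\mid z,o)$. The groundings are $p_0$ and $K(\cdot\mid z,o)$ conditioned on $\phi(s')=z'$, which means that

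$$p_0^\phi(dz')\,G_{(\bot,\bot,z')}(ds')=p_0(ds')\,\delta_{\phi(s')}(dz'), \tag{5}$$

$$K^\phi(dz'\mid z,o)\,G_{(z,o,z')}(ds')=K(ds'\mid z,o)\,\delta_{\phi(s')}(dz'). \tag{6}$$

Abstract rewards and durations are the averages of $R$ and $\tau$ under the groundings.

Equations (5) and (6) are RK's formulas for $G$ with the denominators cleared. We can now state their theorem.

**Theorem 3.5 (RK, Theorem 3.6).** *For every $\phi$ and $K$, the model built from $\phi$ and $K$ is exact if and only if $\phi$ is dynamics-preserving with predictor $K$.*

Thus a dynamics-preserving abstraction yields an exact model, and for any other abstraction no choice of predictor does.

The reason is visible in (6). Drawing $z'$ and then grounding it is the same as drawing $s'$ from $K$ and then setting $z'=\phi(s')$. Consequently, for every $\phi$ and $K$,

$$\bar B_0=p_0,\qquad \bar B_{t+1}(ds_{0:t+1})=\bar B_t(ds_{0:t})\,K(ds_{t+1}\mid\phi(s_t),o_t). \tag{7}$$

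This is recursion (2) with one kernel exchanged for another, and (4) says that the two kernels agree wherever they are used. Appendix A.1 gives the complete proof, and Appendix A.2 discusses the conventions in the statement.

## 4 Planning with an Approximate Model

A learned model is only approximately exact. Let $(M,\bar M,G)$ now be any grounded abstract model with bounded rewards and durations at least one. Its prediction of the next ground state is

$$\tilde T(\cdot\mid\bar s,o)=\int G_{\bar s'}(\cdot)\,\bar T(d\bar s'\mid\bar s,o).$$

Values follow the expected-length model of options (Abel et al., 2019):

$$Q^\pi(s,o)=R(s,o)+\gamma^{\tau(s,o)}\int v^\pi(s')\,T(ds'\mid s,o),\qquad v^\pi(s)=\mathbb E_{o\sim\pi(s)}\,Q^\pi(s,o),$$

and likewise in $\bar M$. Let $V_{Max}$ bound the absolute expected return of every policy in $M$, with or without memory. For instance, one may take $V_{Max}=\sup|R|/(1-\gamma)$.

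RK compare $s$ with $\bar s$ when the density $G_{\bar s}(s)$ is positive. We call such pairs *compatible*. More generally, compatibility may be any relation such that $G_{\bar s}$-almost every $s$ is compatible with $\bar s$. As in RK's proof, the two MDPs use the same duration and the same policy: $\tau(s,o)=\bar\tau(\bar s,o)$ and $\pi(s)=\pi(\bar s)$ on compatible pairs.

**Theorem 4.1 (Value Loss Bound; RK, Theorem 4.1).** *Suppose that for every option and every compatible pair,*

$$\|T(\cdot\mid s,o)-\tilde T(\cdot\mid\bar s,o)\|_1^2\le\epsilon_T,\qquad |R(s,o)-\bar R(\bar s,o)|^2\le\epsilon_R.$$

*Then for every policy, option and compatible pair,*

$$|Q^\pi(s,o)-Q^\pi(\bar s,o)|\le\frac{\sqrt{\epsilon_R}+\gamma V_{Max}\sqrt{\epsilon_T}}{1-\gamma}.$$

When groundings overlap, a policy on $\bar{\mathcal S}$ need not correspond to a policy on $\mathcal S$. The agent can still execute it by keeping an abstract state in memory. After option $o$ ends at $s'$, it draws the new abstract state from the model's conditional distribution $U$, defined by

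$$\tilde T(ds'\mid\bar s,o)\,U(d\bar s'\mid\bar s,o,s')=\bar T(d\bar s'\mid\bar s,o)\,G_{\bar s'}(ds'). \tag{8}$$

For the model of Definition 3.4, this update is simply $\bar s'=(z,o,\phi(s'))$.

**Corollary 4.2.** *Under the same assumptions on the model, the bound holds for every policy on $\bar{\mathcal S}$ executed in this way, with $Q^\pi(s,o)$ computed from initial memory $\bar s$.*

*Proof.* Add the memory to the ground state, ground $\bar s$ by $G_{\bar s}\otimes\delta_{\bar s}$, and call $(s,\bar s)$ compatible with $\bar s$ when $s$ is. The policy now agrees on compatible pairs. By (8), the new true and predicted kernels are $T$ and $\tilde T$ followed by the same probability kernel $U$, which cannot increase their distance. Rewards and durations are unchanged, so Theorem 4.1 applies. ∎

## 5 Related Works

**Grounded Abstractions** The construction and both theorems are due to RK, who build on the probabilistic groundings of Konidaris et al. (2018). Theirs is the only earlier proof of Theorem 3.5 that we know. Our contribution is to replace it by the reduction to (7), which also shows why whole trajectories must be compared: single-time marginals do not suffice (Appendix A.2). Bisimulation (Givan et al., 2003) is a neighboring notion that constrains rewards and the next abstract state. Huang et al. (2026) study a version for options that also preserves which options are available.

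**Aggregated Markov Chains** The tools we use are classical, including the fact that a trajectory distribution determines its transition kernel almost everywhere. For a finite uncontrolled chain, (4) is the aggregability of Zhang and Wang (2020), a special case of lumpability (Kemeny and Snell, 1960). Passing from $K(\cdot\mid\phi(s),o)$ to $K^\phi$ is an instance of the stochastic-factorization trick (Barreto et al., 2016). Recovering a chain from its image through a kernel concentrated on level sets appears in Rogers and Pitman (1981). The principle behind necessity, that exact prediction through a representation forces it to be sufficient, is also used for latent world models by Gao et al. (2026).

**Simulation Lemmas** Our proof of Theorem 4.1 is the standard recursive proof of the simulation lemma of Kearns and Singh (2002), with the supremum taken over compatible pairs. We claim no novelty for that technique. Lobel and Parr (2024) review it and obtain a tight bound for two MDPs on a common state space.

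## 6 Conclusion

The grounded simulator of RK is always a Markov chain on the ground states, and its kernel is the predictor composed with the abstraction. It is therefore exact precisely when this kernel agrees with the true one at reachable states, which is the definition of dynamics preservation.

## A Appendix

### A.1 Proofs

**Theorem 3.5.** *For every $\phi$ and $K$, the model built from $\phi$ and $K$ is exact if and only if $\phi$ is dynamics-preserving with predictor $K$.*

*Proof.* Fix an option sequence, and let $z_t$ be the last entry of $\bar s_t$. By (5) and (6), $\bar B_0=p_0$ and $z_t=\phi(s_t)$ holds $P_t$-almost everywhere. By (6), integrating $\bar s_{t+1}$ out of (3) leaves $P_t\,K(ds_{t+1}\mid z_t,o_t)$. Substituting $z_t=\phi(s_t)$ and taking the marginal on ground states gives (7).

Subtract (7) from (2). Whenever $B_t=\bar B_t$, we obtain, for all measurable $E\subseteq\mathcal S^{t+1}$ and $A\subseteq\mathcal S$,

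$$(B_{t+1}-\bar B_{t+1})(E\times A)=\int_E\big[\,T(A\mid s_t,o_t)-K(A\mid\phi(s_t),o_t)\,\big]\,B_t(ds_{0:t}). \tag{9}$$

If (4) holds, the right side vanishes, so $B_t=\bar B_t$ for all $t$ by induction.

If the model is exact, the left side vanishes for every $E$, so for each $A$ the integrand vanishes $B_t$-almost everywhere. Letting $A$ range over a countable algebra that generates the Borel sets of $\mathcal S$ gives $T(\cdot\mid s_t,o_t)=K(\cdot\mid\phi(s_t),o_t)$ outside a single $B_t$-null set. Since $t$ and $o_0,\dots,o_t$ were arbitrary, this is (4). ∎

**Theorem 4.1.** *Under the hypotheses stated in Section 4, every option and compatible pair satisfy* $|Q^\pi(s,o)-Q^\pi(\bar s,o)|\le(\sqrt{\epsilon_R}+\gamma V_{Max}\sqrt{\epsilon_T})/(1-\gamma)$.

*Proof.* Let $D$ be the supremum of the left side over options and compatible pairs. It is finite because rewards are bounded and durations are at least one. Averaging over the common policy gives $|v^\pi(s')-v^\pi(\bar s')|\le D$ on compatible pairs. Subtract the two Bellman equations, adding and subtracting $\int v^\pi\,d\tilde T$. With $\tau$ the common duration,

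$$\begin{aligned}
Q^\pi(s,o)-Q^\pi(\bar s,o)={}&R(s,o)-\bar R(\bar s,o)\\
&+\gamma^\tau\int v^\pi(s')\,\big[T(ds'\mid s,o)-\tilde T(ds'\mid\bar s,o)\big]\\
&+\gamma^\tau\iint\big[v^\pi(s')-v^\pi(\bar s')\big]\,G_{\bar s'}(ds')\,\bar T(d\bar s'\mid\bar s,o).
\end{aligned}$$

The last integral is concentrated on compatible pairs, and $\gamma^\tau\le\gamma$. Hence $D\le\sqrt{\epsilon_R}+\gamma V_{Max}\sqrt{\epsilon_T}+\gamma D$, which rearranges to the claim. ∎

### A.2 The Conventions Are Necessary

RK leave several conventions implicit, and the statements fail without them. The proofs above do not depend on this section. Each two-state example has $\mathcal S=\{a,b\}$, one option, uniform $p_0$, constant $\phi$ and uniform $K$.

**The model is built from $\phi$.** Otherwise, $\bar M=M$ with point-mass groundings would be exact regardless of $\phi$. RK's proof also begins by fixing the construction of Definition 3.4.

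**Options run only where they can start.** Suppose that $T$ is instead given mass one everywhere, ignoring $I_o$. Theorem 3.5 applies unchanged to that kernel and shows that exactness is equivalent to RK's next-state condition, so their sufficiency claim is covered under this reading too. Their initiation condition can then no longer be necessary. With uniform $T$ and initiation set $\{a\}$, the model is exact, although $\phi$ does not determine $I_o$. Convention (1) gives the equivalence with both conditions.

**Reachability is understood up to null sets.** Changing $T$ on a set of states that is visited with probability zero changes no $B_t$. Exactness therefore cannot constrain $T$ there.

**Whole trajectories are compared.** Let $T(\cdot\mid s,o)=\delta_s$. All single-time marginals of $B_t$ and $\bar B_t$ are uniform, yet $\phi$ is not dynamics-preserving. This is why (9) keeps the set $E$.

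**Durations agree in Theorem 4.1.** Take uniform $T$, reward $1$, $\tau(a,o)=1$, $\tau(b,o)=2$ and $0<\gamma<1$. Then $\epsilon_T=\epsilon_R=0$, and both ground states are compatible with every abstract state. However,

$$Q^\pi(a,o)-Q^\pi(b,o)=(\gamma-\gamma^2)\,\frac{v^\pi(a)+v^\pi(b)}2>0,$$

so the two values cannot both equal $Q^\pi(\bar s,o)$.
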